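# The Size of Projections for Causal Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal effect can be identified by compiling an Arithmetic Circuit (AC) for it and replacing the nodes on a cut by *projections*, which mention only observational probabilities. We ask how large these projections must be when the AC is small. We exhibit an effect with an AC of size $O(d)$ for which every invariant-cut of every AC needs $\Omega(2^d)$ probabilities, even though all hidden variables are known to be binary. We then show that a null set of models is responsible for this cost. If the treewidth and the numbers of states are bounded, every classically identifiable effect has a polynomial-size estimand that reads linearly many probabilities and is correct on almost every model. It also has a polynomial-size estimand that is correct on every model, provided that we allow both soft evidence and the convention $0/0=0$. Without either of these two provisions, exponential size is necessary.

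## 1 Introduction

An estimand expresses the effect of an intervention in terms of observations. To learn how many patients would recover if all were treated, for instance, a hospital may evaluate the backdoor estimand $\sum_{\mathbf z}\Pr(y|x,\mathbf z)\Pr(\mathbf z)$. The ID algorithm finds an estimand whenever the causal graph admits one (Tian and Pearl 2003; Huang and Valtorta 2006; Shpitser and Pearl 2006). Its sums may have exponentially many terms, even when inference in the underlying Bayesian network is easy.

Chen and Darwiche (2024) connect the two tasks. They compile an AC that computes the effect from the model parameters, and then look for an *invariant-cut*, whose nodes all have *projections* onto the observed variables. They prove that each classically identifiable effect has an AC with such a cut, but that AC can be exponentially large. Their framework also assumes that the states of hidden variables are known. On a sparse graph, the observational distribution then has only linearly many degrees of freedom. This suggests the question studied here: *does an identifiable effect with a small AC have small projections?*

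The answer is no, but it becomes yes under slight changes to the notion of projection. We construct graphs $L_d$ with $O(d)$ binary variables and bounded treewidth, on which the smallest estimand for one effect has the following size.

| Correct on | Zero denominators | Hard evidence only | Soft evidence allowed |
|---|---|---|---|
| every model | forbidden | $\Theta(2^d)$ | $\Theta(2^d)$ |
| every model | $0/0=0$ | $2^{\Theta(d)}$ | $d^{O(1)}$ |
| almost every model | forbidden | $O(d^2)$ | $O(d^2)$ |

The three polynomial entries remain polynomial for all classically identifiable effects when the treewidth and the numbers of states are bounded, however large the c-components are. In a semi-Markovian graph, constraints on states do not by themselves change which effects are identifiable (Chen and Darwiche 2025). Our results show when such constraints make estimands short.

Earlier work on the cost of estimands relies on other assumptions. Shpitser, Richardson, and Robins (2011) use a parameterization that can be exponential in the size of a c-component, and Bhattacharyya et al. (2022) bound that size. Wang and Kwiatkowska (2023) evaluate backdoor, frontdoor and napkin estimands on circuits that satisfy marginal determinism. Dechter et al. (2024) exploit the sparsity of empirical distributions. Darwiche (2022) and Raichev et al. (2024) observe that estimands can be far larger than circuits. They propose fitting the parameters by methods such as EM, which need not find a model of the given distribution. The closest precedents for our upper bounds are the observable representations of latent-variable models (Hsu, Kakade, and Zhang 2012; Parikh et al. 2012), which compute observational probabilities under rank assumptions. To our knowledge, neither lower bounds on all estimands under known hidden states nor polynomial-size estimands for all graphs of bounded treewidth were known.

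Section 2 fixes terminology. Section 3 gives the lower bounds and Section 4 the upper bounds. Section 5 presents examples, and Section 6 concludes. Proofs are collected in the Appendix.

## 2 Technical Preliminaries

A causal graph $G$ has $n\ge2$ observed variables $\mathbf V$ and hidden variables $\mathbf U$, each with finitely many states. A model specifies a parameter $\theta_{w|\mathbf p}$ for each state $w$ of each variable and each instantiation $\mathbf p$ of its parents. Constraints define a set of models $\mathcal M$, giving an identifiability tuple $\langle G,\mathbf V,\mathcal M\rangle$. **All models considered satisfy $\Pr(\mathbf V)>0$.** Treewidth refers to the moral graph of $G$, including its hidden variables.

The *c-factor* of $\mathbf S\subseteq\mathbf V$ is
$$Q[\mathbf S](\mathbf v)=\sum_{\mathbf u}\ \prod_{W\in\mathbf S\cup\mathbf U}\theta_{w|\mathbf p}.$$
We regard every factor as a function of all of $\mathbf V$. Note that $Q[\mathbf V]=\Pr(\mathbf V)$, $Q[\emptyset]=1$ and $Q[\mathbf S]\ge\Pr(\mathbf V)>0$.

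*Hard evidence* is an instantiation of some observed variables. *Soft evidence* $\lambda$ assigns a weight $\lambda_v\in[0,1]$ to each state of each observed variable, and has probability
$$\Pr(\lambda)=\sum_{\mathbf v}\Pr(\mathbf v)\prod_{v\in\mathbf v}\lambda_v .$$
An AC for $\Pr(\mathbf V)$ returns this value when its indicators are set to $\lambda$ (Darwiche 2003). Hard evidence is a special case.

**Definition 1.** An *estimand* is a circuit with binary gates $+,-,\times,\div$ whose leaves are real constants and probabilities of evidence. Its *size* is its number of nodes. It is *hard* if it uses only hard evidence. A *strict* estimand is undefined when some denominator is zero. A *lenient* estimand uses the convention $0/0=0$. An estimand is *correct* on a model if it is defined there and equals $\Pr_{\mathbf x}(\mathbf y)$.

A *projection* of an AC node is a finite arithmetic expression in constants and observational conditional probabilities that equals the node on all of $\mathcal M$. An *invariant-cut* separates the root from the leaves by nodes that have projections. Substituting these projections, with their sums written out, gives a hard, strict estimand that is correct on all of $\mathcal M$.

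The *c-component method* of Chen and Darwiche (2024) projects the nodes that compute entries of $Q[\mathbf S]$ for a $\mathbf V$-*computable* set $\mathbf S$. These are the sets reached from $\mathbf V$ by repeatedly pruning a leaf or passing to a maximal c-component.

## 3 Small Circuits Can Require Large Projections

**Definition 2.** The *ladder* $L_d$ has observed variables $A_1,\dots,A_d$, $B_1,\dots,B_d$, $C,X,Y$ and edges
$$A_1\to\cdots\to A_d\to C\to Y,\qquad B_1\to\cdots\to B_d\to Y,\qquad A_i\to B_i,\qquad X\to Y.$$
Writing $A_{d+1}=C$ and $B_{d+1}=Y$, its hidden variables are the roots in
$$A_i\leftarrow U_i\to A_{i+1},\qquad B_i\leftarrow W_i\to B_{i+1}\quad(1\le i\le d),\qquad C\leftarrow Z\to X.$$
All variables have states $\pm1$. The set $\mathcal M_d$ contains all models with $\Pr(\mathbf V)>0$, and the *ladder effect* is $\Pr_{X=1}(Y=1)$.

Consider the layers $\{A_i,B_i,U_i,W_i\}$, followed by $\{C,X,Y,Z\}$. Every family lies within two consecutive layers. Hence $L_d$ has treewidth at most 7, and variable elimination compiles the effect into an AC of size $O(d)$. The effect is classically identifiable, since adjusting for $A_1,\dots,A_d,C$ gives an estimand of size $O(2^d)$.

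Our lower bounds come from one family of models. A *product function* has the form $f(\mathbf a)=\prod_{i=1}^d f_i(a_i)$ with $|f_i|\le1$. Let $\langle f,g\rangle=2^{-d}\sum_{\mathbf a}f(\mathbf a)g(\mathbf a)$.

**Proposition 1.** *For any product functions $f,g$, there is a model $M_{f,g}\in\mathcal M_d$ with*
$$\Pr(\mathbf a,\mathbf b,c,x,y)=2^{-(2d+3)}\Big(1+\frac{1-x}{8}\,c\,f(\mathbf a)+\frac{1+x}{4}\,y\,c\,g(\mathbf a)\Big)\tag{1}$$
*whose ladder effect is $\frac12+\frac1{32}\langle f,g\rangle$. If all $|f_i|,|g_i|\le\frac12$, then all its parameters are at least $\frac14$.*

The untreated population thus reveals $f$, the treated population reveals $g$, and the effect depends on their inner product. The construction adapts the parity models of Shpitser and Pearl (2006) and Evans (2018).

**Theorem 1.** *Let $\mu(M)\in\mathbb R^m$ list the expectations of $m$ fixed functions of $\mathbf V$ under model $M$. Suppose that the ladder effect equals $\Phi(\mu(M))$ for all $M\in\mathcal M_d$, where $\Phi$ is differentiable on an open set containing $\mu(\mathcal M_d)$. Then $m\ge2^d$.*

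A strict estimand is differentiable wherever it is defined. Backdoor adjustment is therefore optimal among strict estimands, up to a constant factor. Adding logarithms, exponentials or matrix inverses would not help.

**Corollary 1.** *For every AC computing the ladder effect and every invariant-cut of it, the projections together contain at least $2^{d-1}$ distinct conditional probabilities. If the cut is found by the c-component method, it has at least $2^{d-1}$ nodes.*

One could try to avoid Theorem 1 by distinguishing cases. This fails when only hard evidence is available.

**Theorem 2.** *There is a model $M^\star\in\mathcal M_d$ with the following property. For every list of fewer than $(3/2)^d$ pieces of hard evidence, some model in $\mathcal M_d$ agrees with $M^\star$ on their probabilities and disagrees with it on the ladder effect.*

This bound applies to hard, lenient estimands. It also applies to deterministic algorithms that choose their hard evidence adaptively, as one sees by running them on $M^\star$. Both theorems remain true under the additional constraint that every parameter is at least $\frac14$.

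## 4 Constructing Small Estimands

Our constructions have two inputs: a bound on the ranks of c-factors, and a derivation of the effect in which every intermediate result is a c-factor.

### 4.1 Width and Derivations

A *vtree* is a full binary tree whose leaves are the variables $\mathbf V$ (Pipatsrisawat and Darwiche 2008). Let $\mathbf V_t$ be the variables below node $t$. For a factor $F$, let $F^{(t)}$ be its table arranged as a matrix, with rows indexed by instantiations of $\mathbf V_t$ and columns by instantiations of $\mathbf V\setminus\mathbf V_t$.

**Definition 3.** Given a vtree, the *width* of $F$ is $\max_t\operatorname{rank}F^{(t)}$. A tuple $\langle G,\mathbf V,\mathcal M\rangle$ has *width at most $r$* if each observed variable has at most $r$ states and, for one vtree, all c-factors of all models in $\mathcal M$ have width at most $r$.

The *scope* of an AC node is the set of observed variables whose indicators appear below it. An AC *respects* a vtree if two conditions hold. First, the children of each $+$-node have equal scopes. Second, each $\times$-node has two children, and either one of them has empty scope or their scopes are $\mathbf V_{t_1},\mathbf V_{t_2}$ for siblings $t_1,t_2$.

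**Proposition 2.** *(a) If $G$ has treewidth $w$ and every variable has at most $k$ states, the tuple has width at most $k^{w+1}$.*

*(b) Suppose that an AC with $s$ nodes and scope $\mathbf V$ respects a vtree. Suppose also that, on $\mathcal M$, it computes each $Q[\mathbf S]$ when the parameters of $\mathbf V\setminus\mathbf S$ are set to 1. Then the tuple has width at most $s$.*

Both parts use standard rank arguments; see, e.g., de Colnet and Mengel (2021). Part (b) allows local structure to be exploited when the treewidth is large.

**Definition 4.** A *derivation* of $\Pr_{\mathbf x}(\mathbf y)$ of length $\ell$ is a sequence $F_0=\Pr(\mathbf V),F_1=1,F_2,\dots,F_\ell$ of c-factors, each possibly with some variables fixed to given states, such that the following hold throughout $\mathcal M$.

1. Each $F_i$ with $i\ge2$ results from fixing or summing out one variable in an earlier factor, or from a *division step* $F_i=F_aF_b/F_c$ with $a,b,c<i$.
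2. The effect is a sum of at most $\ell$ terms $\sum_{\mathbf z}F_i(\mathbf z,\mathbf e)$, where $\mathbf Z\subseteq\mathbf V$ and $\mathbf e$ instantiates $\mathbf V\setminus\mathbf Z$.

The steps and terms are the same for all models.

**Proposition 3.** *Every effect identified by the ID algorithm has a derivation of length $O(n^3)$.*

Division steps may rely on the constraints. As a result, some effects that are not classically identifiable also have derivations; see Section 5.2.

### 4.2 Estimands for Almost Every Model

Suppose that all states are known and that $\mathcal M$ is a convex set of parameter vectors. This covers context-specific independences, equal parameters and known parameters, since these constraints are linear and mixing parameters preserves $\Pr(\mathbf V)>0$. "Almost every" refers to Lebesgue measure on the affine hull of $\mathcal M$.

**Theorem 3.** *Let $\mathcal M$ be convex, let the tuple have width at most $r$, and let $\Pr_{\mathbf x}(\mathbf y)$ have a derivation of length $\ell$. Then some hard, strict estimand of size $O(\ell n^2r^6)$ is correct on almost every model in $\mathcal M$. It reads only $O(nr^3)$ entries of $\Pr(\mathbf V)$.*

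The reciprocal of a factor of small width may have very large width, so the estimand never represents a reciprocal. It evaluates $F_aF_b/F_c$ at a few instantiations and interpolates the remaining entries. This is possible because the result is again a c-factor, and so has small width. The parameters of the hidden variables are never recovered.

### 4.3 Estimands for Every Model

The estimand of Theorem 3 fails where certain determinants vanish. By Theorems 1 and 2, neither soft evidence nor lenient division can repair this alone. Together they can, and convexity is no longer needed.

**Theorem 4.** *Let the tuple have width at most $r$, and let $\Pr_{\mathbf x}(\mathbf y)$ have a derivation of length $\ell$. Then some lenient estimand with soft evidence, of size polynomial in $n$, $r$ and $\ell$, is correct on every model in $\mathcal M$.*

Combining these theorems with Propositions 2 and 3 gives the following.

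**Corollary 2.** *Suppose that $G$ has treewidth $w$ and each variable has at most $k$ states. For every classically identifiable effect, the estimands of Theorems 3 and 4 have size $n^{O(1)}k^{O(w+1)}$.*

Theorem 1 also does not survive taking limits.

**Corollary 3.** *Under the assumptions of Theorem 4, there is a strict estimand of polynomial size, with soft evidence and one adjustable constant $\eta>0$, whose value on each model in $\mathcal M$ is $\Pr_{\mathbf x}(\mathbf y)+O(\eta)$ as $\eta\to0$. The implied constant depends on the model.*

## 5 Short and Long Estimands: Examples

### 5.1 The Ladder

Let $\mathbf S=\{A_1,\dots,A_d,C,X\}$. The factors $Q[\mathbf S]$ and $Q[\mathbf S\setminus X]$ are marginals of $\Pr(\mathbf V)$, and
$$Q[\mathbf V\setminus X]=Q[\mathbf V]\,Q[\mathbf S\setminus X]\,/\,Q[\mathbf S].$$
This derivation has a single division step, so the proof of Theorem 3 gives an estimand of size $O(d^2)$ that reads $O(d)$ probabilities. Together with Theorems 1, 2 and 4, this establishes the table in Section 1.

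The models $M_{f,g}$ show why the exceptional set matters. Let $\mathbf 1$ be the all-ones instantiation, and let $\mathbf 1^i$ differ from it only at $A_i$. For $h=fg$ we have
$$\langle f,g\rangle=h(\mathbf 1)\prod_{i=1}^d\frac{h(\mathbf 1)+h(\mathbf 1^i)}{2\,h(\mathbf 1)}\qquad\text{if }h(\mathbf 1)\ne0 .$$
Thus $d+1$ values of each function usually suffice. At $f=0$, however, the family branches out in $2^d$ linearly independent directions, and a differentiable estimand must account for all of them.

The short estimands assume exact probabilities. The next result, which uses the parity argument from statistical-query learning (Kearns 1998), shows that high precision is unavoidable in the worst case.

**Proposition 4.** *For any $m$ functions of $\mathbf V$ with values in $[-1,1]$, there are two models in $\mathcal M_d$ whose ladder effects differ by $\frac1{32}$, while each expectation differs by at most $\sqrt m\,2^{-d/2}$.*

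### 5.2 Context-Specific Independence

Consider the example of Tikka, Hyttinen, and Karvanen (2019), with edges $A\to X\to Y$, $A\to Y$ and $X\leftarrow U\to Y$. Here $A$ is binary and $U$ is hidden. Assume that the CPT of $X$ ignores $U$ when $A=\bar a$, and that the CPT of $Y$ ignores $U$ when $A=a$.

In each context only one CPT depends on $U$, so $Q[X,Y]=Q[X]\,Q[Y]$. Hence
$$Q[A,Y]=Q[\mathbf V]\,Q[A]\,/\,Q[A,X]$$
is a valid division step, and summing out $A$ gives $\Pr_x(y)$. This effect has a derivation although it is not classically identifiable. Theorems 3 and 4 apply equally when such steps occur in large graphs.

## 6 Conclusion

A small AC for an identifiable effect does not guarantee small projections, even with binary hidden variables. For bounded width, the obstruction is confined to a null set of models. Soft evidence and lenient division remove it together, while neither does so alone.

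Our upper bounds count exact arithmetic operations and make no claim about estimation from samples. They also leave open two cases: small ACs that respect no vtree, and effects that are identifiable under constraints but have no short derivation.

## Appendix A: Interpolating Factors

This appendix adapts three known tools, with proofs in the form that we need. Lemma 1 is cross interpolation (Oseledets and Tyrtyshnikov 2010; Ballani, Grasedyck, and Kluge 2013). Lemma 2 uses the counterexample loop for learning multiplicity automata (Beimel et al. 2000; Habrard and Oncina 2006). Lemma 3 is a dimension argument in the style of Heintz and Schnorr (1980). Throughout, the vtree is fixed and observed variables have at most $r$ states.

A *tree circuit* of width at most $r$ assigns to each vtree node $t$ a row vector $\phi_t$ of at most $r$ functions of $\mathbf V_t$. At a leaf, $\phi_t$ is given by a table. At a node with children $t_1,t_2$,
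$$\phi_t=\sum_{i,j}\phi_{t_1}[i]\,\phi_{t_2}[j]\,T_t[i,j]$$
for coefficient vectors $T_t[i,j]$. The root vector has one entry, which is the factor computed.

Such a circuit has at most $2nr^3$ coefficients, counting the leaf tables, and can be evaluated in $O(nr^3)$ operations. To fix or sum out a variable, we perform that operation on its leaf table. Circuits of widths $r_1,r_2$ can be multiplied with width $r_1r_2$, using tensor products. They can be added with width $r_1+r_2$, using direct sums.

*Pivots* for a factor $F$ consist of two equally long, possibly empty lists for each non-root $t$: rows $R_t$ and columns $K_t$ of $F^{(t)}$, such that $\Pi_t=F(R_t,K_t)$ is nonsingular. They are *full* if $|R_t|=\operatorname{rank}F^{(t)}$ for every non-root $t$. At the root, let $K_t$ contain only the empty instantiation and set $\Pi_t=1$. Define
$$\psi_t(\alpha)=F(\alpha,K_t)\,\Pi_t^{-1},$$
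and, for non-root $t$, define the *residual*
$$E_t(\alpha,\beta)=F(\alpha,\beta)-\psi_t(\alpha)\,F(R_t,\beta).$$
The residual is a Schur complement. It is therefore nonzero exactly when appending row $\alpha$ and column $\beta$ keeps $\Pi_t$ nonsingular.

Let $\hat F$ be the tree circuit with $\phi_t=\psi_t$ at the leaves and
$$T_t[\alpha_1,\alpha_2]=\psi_t(\alpha_1\alpha_2)\qquad(\alpha_1\in R_{t_1},\ \alpha_2\in R_{t_2}).$$
If $F$ has width at most $r$, building $\hat F$ takes $O(nr^3)$ entries of $F$ and $O(nr^4)$ operations.

**Lemma 1.** *Fix $\mathbf v$. Suppose that for each internal node $t$ with children $t_1,t_2$, each $\beta\in K_t$ and each $\alpha_1\in R_{t_1}$,*
$$E_{t_1}(\mathbf v_{t_1},\mathbf v_{t_2}\beta)=0\qquad\text{and}\qquad E_{t_2}(\mathbf v_{t_2},\alpha_1\beta)=0,\tag{2}$$
*where the first equation is required also when $R_{t_1}$ is empty. Then $\hat F(\mathbf v)=F(\mathbf v)$. In particular, $\hat F=F$ if the pivots are full.*

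*Proof.* Applying the two equations in turn gives, for every $\beta\in K_t$,
$$F(\mathbf v_t\beta)=\sum_{\alpha_1}\psi_{t_1}(\mathbf v_{t_1})[\alpha_1]\,F(\alpha_1\mathbf v_{t_2}\beta)=\sum_{\alpha_1,\alpha_2}\psi_{t_1}(\mathbf v_{t_1})[\alpha_1]\,\psi_{t_2}(\mathbf v_{t_2})[\alpha_2]\,F(\alpha_1\alpha_2\beta).$$
Multiplying on the right by $\Pi_t^{-1}$ shows that the vectors $\psi_t(\mathbf v_t)$ satisfy the recursion defining $\phi_t(\mathbf v_t)$. The two agree at the leaves, so they agree at the root, where $\psi_t(\mathbf v)=F(\mathbf v)$. If the pivots are full, none can be extended, so all residuals vanish. ∎

The proof does not require the sets of states to be finite.

**Lemma 2.** *Suppose that we are given tree circuits of width at most $r$ for $F_a$, $F_b$ and $F_c>0$, and that $F=F_aF_b/F_c$ has width at most $r$. Then a tree circuit of width at most $r$ for $F$ can be computed in $\operatorname{poly}(n,r)$ steps, using arithmetic and tests for zero.*

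*Proof.* Any entry of $F$ can be computed from the given circuits. Start with empty pivots and repeat the following.

Build $\hat F$, and then a tree circuit of width at most $4r^4$ for $H=(\hat FF_c-F_aF_b)^2$. If $\sum_{\mathbf v}H(\mathbf v)=0$, return $\hat F$. Otherwise, fix the variables one at a time while keeping the sum of $H$ over the remaining variables nonzero. This yields $\mathbf v$ with $\hat F(\mathbf v)\ne F(\mathbf v)$. By Lemma 1, one of the $O(nr^2)$ residuals in (2) is nonzero. Append its row and column to the corresponding pivots.

The pivot matrices stay nonsingular, so their orders never exceed $r$. Hence there are at most $(2n-2)r$ extensions. ∎

**Lemma 3.** *There is a fixed list of $O(n^2r^6)$ pieces of soft evidence with the following property. For every distribution $\Pr(\mathbf V)$ of width at most $r$, a tree circuit of width at most $r$ can be computed from their probabilities in $\operatorname{poly}(n,r)$ steps, using arithmetic and tests for zero.*

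*Proof.* View $p(\lambda)=\Pr(\lambda)$ as a factor in which the states of each variable are its weight vectors. The rows and columns of $p^{(t)}$ arise as linear combinations of those of $\Pr^{(t)}$, and they include the original ones. The two matrices therefore have the same rank $\rho_t\le r$.

A *probe* lists $r$ rows and $r$ columns of $p^{(t)}$ for each non-root $t$. Let $q$ be the number of weights in a probe. The probe is *good* for $\Pr$ if, for every such $t$, the leading $\rho_t\times\rho_t$ minor of the selected matrix is nonzero. For fixed $\Pr$, each of these minors is a nonzero polynomial in the weights, and so is their product.

Put $D=2nr^3$. Choose $D+1$ probes whose $(D+1)q$ weights are algebraically independent over $\mathbb Q$. Uniformly random weights have this property with probability one. We claim that one of these probes is good for any given $\Pr$ of width at most $r$.

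By Lemma 1, $\Pr$ is computed by a tree circuit with at most $D$ coefficients. Its entries thus lie in a field $\mathbb K$ of transcendence degree at most $D$ over $\mathbb Q$. If no probe were good, each probe would be a zero of a nonzero polynomial over $\mathbb K$. Adjoining all the weights to $\mathbb K$ would then give a field of transcendence degree at most
$$D+(D+1)(q-1)<(D+1)q,$$
which contradicts their independence.

For each probe and each non-root $t$, the algorithm finds the largest order of a nonzero leading minor. This order is at most $\rho_t$, with equality for all $t$ exactly when the probe is good. A probe that maximizes the sum of these orders is therefore good, and it supplies full pivots for $p$.

Now apply Lemma 1, computing the leaf tables only at unit weight vectors. The result is a tree circuit for $\Pr(\mathbf V)$. For each probe, the values of $p$ that may be needed form a list of length $O(nr^3)$ that does not depend on $\Pr$. ∎

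## Appendix B: Proofs

### Proof of Proposition 1

Let all hidden variables be uniform. A variable with states $\pm1$ and conditional mean $\kappa$ takes state $v$ with probability $(1+v\kappa)/2$. We choose the following conditional means.

| Variable | Mean given its parents |
|---|---|
| $A_1$ | $u_1/2$ |
| $A_{i+1}$, for $1\le i<d$ | $a_if_i(a_i)\,u_iu_{i+1}$ |
| $C$ | $a_df_d(a_d)\,u_d\,(1-2z)/4$ |
| $X$ | $z/2$ |
| $B_1$ | $g_1(a_1)\,w_1$ |
| $B_i$, for $1<i\le d$ | $g_i(a_i)\,b_{i-1}w_{i-1}w_i$ |
| $Y$ | $b_dw_d\,c\,(1+x)/4$ |

All means lie in $[-1,1]$. If $|f_i|,|g_i|\le\frac12$, they lie in $[-\frac12,\frac12]$, so all parameters are at least $\frac14$.

Expand the product of the $d+1$ factors $1+v\kappa$ for $A_1,\dots,A_d,C$. Each $u_i$ occurs in exactly two consecutive factors. Averaging over $\mathbf u$ therefore leaves two terms: the one that selects 1 from every factor, and the one that selects $v\kappa$ from every factor. In the latter, each explicit $a_i$ occurs twice, so the term equals $cf(\mathbf a)(1-2z)/8$.

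The average of $(1+xz/2)(1-2z)$ over $z$ is $1-x$. For $\mathbf S=\{A_1,\dots,A_d,C,X\}$, we obtain
$$Q[\mathbf S]=2^{-(d+2)}\Big(1+\frac{1-x}{8}\,cf(\mathbf a)\Big).$$
The same expansion along $B_1,\dots,B_d,Y$ gives
$$Q[\mathbf V\setminus\mathbf S]=2^{-(d+1)}\Big(1+\frac{1+x}{4}\,ycg(\mathbf a)\Big).$$
Both factors are positive. Their product is (1), because $(1-x)(1+x)=0$.

Intervening on $X$ replaces the first factor by its sum over $x$. The effect is therefore
$$\sum_{\mathbf a,c}2^{-(d+1)}\Big(1+\frac{cf(\mathbf a)}8\Big)\cdot\frac12\Big(1+\frac{cg(\mathbf a)}2\Big)=\frac12+\frac{\langle f,g\rangle}{32}.\qquad∎$$

### Proof of Theorem 1

For $I\subseteq\{1,\dots,d\}$, let $\chi_I(\mathbf a)=2^{-d}\prod_{i\in I}a_i$. For $|s|\le1$, the function $s\chi_I$ is a product function whose factors are bounded by $\frac12$. By (1),
$$\mu(M_{s\chi_I,\chi_J})=\mu(M_{0,\chi_J})+s\,\delta_I,$$
where $\delta_I\in\mathbb R^m$ does not depend on $s$ or $J$. Apply $\Phi$, use Proposition 1, and differentiate at $s=0$:
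$$\nabla\Phi\big(\mu(M_{0,\chi_J})\big)\cdot\delta_I=\frac{\langle\chi_I,\chi_J\rangle}{32}.$$
The right side is nonzero exactly when $I=J$. The $2^d$ vectors $\delta_I$ are thus linearly independent, and $m\ge2^d$. ∎

### Proof of Corollary 1

Substituting the projections gives a strict estimand that is correct on $\mathcal M_d$. Each conditional probability is a ratio of two expectations, so Theorem 1 gives the first claim.

For the second claim, we show that every $\mathbf V$-computable set is either ancestral (closed under observed parents) or a prefix of $B_1,\dots,B_d,Y$. Pruning a leaf preserves each of these two types, and a nonempty prefix is a single c-component. A maximal c-component of an ancestral set is such a prefix, or $\{X\}$, or a prefix of $A_1,\dots,A_d,C,X$. The last two are ancestral, which completes the induction.

The c-factor of an ancestral set is a marginal of $\Pr(\mathbf V)$. The c-factor of a prefix $\mathbf B'$ of $B_1,\dots,B_d,Y$ is $\Pr(\mathbf b'|\mathbf a,c,x)$. Each nonconstant node on the cut therefore has a projection consisting of one conditional probability, and the first claim applies. ∎

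### Proof of Theorem 2

Let $g=\prod_i(a_i/2)$ and $M^\star=M_{0,g}$. Consider the $3^d$ product functions $f$ in which each factor is one of
$$(1+a_i)/4,\qquad(1-a_i)/4,\qquad a_i/2 .$$
Each of these three factors has a nonzero inner product with $a_i/2$. Hence $\langle f,g\rangle\ne0$, and $M_{f,g}$ disagrees with $M^\star$ on the effect.

Fix hard evidence $\mathbf e$. By (1), the difference between its probabilities in the two models is a multiple of $\prod_i\sigma_i$, where $\sigma_i$ is the sum of $f_i$ over the states of $A_i$ compatible with $\mathbf e$. Whether $\mathbf e$ sets $A_i=1$, sets $A_i=-1$, or omits $A_i$, one of the three choices makes $\sigma_i=0$. So $\mathbf e$ distinguishes at most $2^d$ of the $3^d$ models from $M^\star$. Fewer than $(3/2)^d$ pieces of evidence cannot distinguish them all. ∎

### Proof of Proposition 2

(a) Take a tree decomposition of the moral graph with bags of size at most $w+1$, and assign each CPT to a bag containing its family. For each $V\in\mathbf V$, attach a new leaf with bag $\{V\}$ to a bag containing $V$. Root the tree at an old bag, and duplicate bags until each has at most two children. Deleting branches without new leaves and suppressing nodes with one child gives a vtree.

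For each non-root $t$, some edge of the decomposition separates the new leaves of $\mathbf V_t$ from the other new leaves. Its separator has at most $k^{w+1}$ instantiations $\mathbf s$. Every variable outside the separator occurs on only one side of the edge. For an observed variable, this is the side containing its new leaf.

Fix $\mathbf s$ and sum out the remaining hidden variables on each side. This gives
$$Q[\mathbf S](\alpha,\beta)=\sum_{\mathbf s}H_{\mathbf s}(\alpha)\,H'_{\mathbf s}(\beta),$$
where each observed variable in the separator is matched to $\mathbf s$ by an indicator on the side of its new leaf. Hence $Q[\mathbf S]^{(t)}$ has rank at most $k^{w+1}$.

(b) Fix the parameter values and a node $t$. By induction up the AC, each node whose scope contains $\mathbf V_t$ is a linear combination of the nodes with scope exactly $\mathbf V_t$, with coefficients that do not depend on $\mathbf V_t$. The matrix of the output therefore has rank at most $s$. Since $\Pr(\mathbf V)>0$, the indicator of every state occurs in the AC, so each observed variable has at most $s$ states. ∎

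### Proof of Proposition 3

Graphical notions here refer to the latent projection of $G$ onto $\mathbf V$. We use the following facts (Tian and Pearl 2003; Huang and Valtorta 2006).

1. If $V\in\mathbf S$ has no child in $\mathbf S$, then $\sum_VQ[\mathbf S]=Q[\mathbf S\setminus V]$.
2. If $\mathbf S$ and $\mathbf S'$ are disjoint and no bidirected edge joins them, then $Q[\mathbf S\cup\mathbf S']=Q[\mathbf S]\,Q[\mathbf S']$.
3. Let $\mathbf D$ be the ancestors of $\mathbf Y$ in the subgraph on $\mathbf V\setminus\mathbf X$. Then $\Pr_{\mathbf x}(\mathbf y)=\sum_{\mathbf D\setminus\mathbf Y}Q[\mathbf D]$, evaluated at $\mathbf x$, $\mathbf y$ and any states of the remaining variables. The ID algorithm succeeds exactly when every maximal c-component of $\mathbf D$ is $\mathbf V$-computable.

By the first fact, pruning a leaf takes one step of a derivation.

To pass from $\mathbf S$ to a maximal c-component $\mathbf C$, order $\mathbf S$ topologically and let $\mathbf S_i$ consist of its first $i$ variables. All $Q[\mathbf S_i]$ are obtained by summing out variables. If the $i$th variable lies in $\mathbf C$, then $\mathbf S_i\setminus\mathbf C=\mathbf S_{i-1}\setminus\mathbf C$, and the second fact gives
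$$Q[\mathbf C\cap\mathbf S_i]=Q[\mathbf C\cap\mathbf S_{i-1}]\;Q[\mathbf S_i]\,/\,Q[\mathbf S_{i-1}].$$
So $Q[\mathbf C]$ is reached in $O(n)$ steps.

There are at most $n$ components of $\mathbf D$, and each is reached by at most $n$ prunings or passages. Finally, multiply their c-factors one at a time, with denominator $F_1=1$. Each partial product is a c-factor by the second fact. The total length is $O(n^3)$. ∎

### Proof of Theorem 3

Every entry of every $F_i$ is a polynomial in the parameters. For each $i$ and each non-root $t$, choose a model in $\mathcal M$ that maximizes the rank of $F_i^{(t)}$. At this model, choose a nonsingular submatrix of that order, and arrange its rows so that all its leading principal minors are nonzero.

Each of these minors is a nonzero polynomial on the affine hull of $\mathcal M$. Their product $\Delta$, taken over all $i$ and $t$, is therefore nonzero almost everywhere. On any model in $\mathcal M$ with $\Delta\ne0$, the chosen rows and columns are full pivots. Moreover, Gaussian elimination without row exchanges inverts the pivot matrices without dividing by zero.

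The estimand computes, in order, the coefficients of a tree circuit of width at most $r$ for each $F_i$.

- For $F_0$, it reads $O(nr^3)$ entries of $\Pr(\mathbf V)$ and applies Lemma 1. The circuit for $F_1$ is constant.
- To fix or sum out a variable, it changes one leaf table.
- For a division step, it needs $O(nr^3)$ entries of $F_i$. Each entry costs $O(nr^3)$ gates, used to evaluate three earlier circuits and to divide by a positive number. It then applies Lemma 1.

All pivots are fixed in advance, so these operations form one circuit. Each division step costs $O(n^2r^6)$ gates, and each final term in Definition 4 costs $O(nr^3)$ gates. The resulting estimand is hard, and it is defined and correct whenever $\Delta\ne0$. ∎

### Proof of Theorem 4

Consider the following algorithm, whose inputs are the probabilities listed in Lemma 3. It first computes a tree circuit for $F_0$. It then follows the derivation, using Lemma 2 for division steps, and evaluates the final terms. Lemma 2 applies because fixing variables preserves positivity and cannot increase width. On every model in $\mathcal M$, the algorithm returns the effect within $\operatorname{poly}(n,r,\ell)$ steps. These steps consist of arithmetic, tests for zero and discrete bookkeeping.

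Unroll the algorithm for this number of steps, with one layer of gates updating all its registers at each step, as in Blum et al. (1998). The remaining operations are expressed arithmetically as follows.

- Bits are the numbers 0 and 1, with conjunction $zz'$ and negation $1-z$.
- Selecting $b$ or $b'$ according to a bit $z$ is $zb+(1-z)b'$.
- The test $a\ne0$ is $a/a$.
- A division $b/a$ is replaced by $b/(a+1-a/a)$. This denominator is never zero, and it equals $a$ whenever $a\ne0$.

The last replacement ensures that branches not taken cause no undefined values. A zero denominator can occur only in a gate $a/a$, where lenient evaluation is defined. The estimand has polynomial size and returns the output of the algorithm. ∎

### Proof of Corollary 3

In the estimand of Theorem 4, replace every gate $b/a$ by $ab/(a^2+\eta)$. No denominator can now vanish. Fix a model. We show by induction that each gate is within $O(\eta)$ of its original value.

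This is immediate for sums, differences and products. If the original denominator $a$ is nonzero, the replacement is smooth near $(a,b,0)$ and equals $b/a$ at that point. If $a=0$, then also $b=0$, so both perturbed inputs are $O(\eta)$. The output then has absolute value $O(\eta^2)/\eta=O(\eta)$. ∎

### Proof of Proposition 4

Let $\pi_I=\prod_{i\in I}a_i$. By Proposition 1, the effects of $M_{\pi_I,\pi_I}$ and $M_{0,0}$ differ by $\frac1{32}$. By (1), the expectations of a function $\varphi$ in these two models differ by the uniform average of $\varphi h\pi_I$, where
$$h=c\Big(\frac{1-x}8+\frac{(1+x)y}4\Big),\qquad|h|\le\tfrac12 .$$
The functions $\pi_I$ are orthonormal under the uniform distribution. By Bessel's inequality, if $|\varphi|\le1$, the squares of these differences sum over $I$ to at most 1. Summing over the $m$ functions and averaging over $I$, we find a set $I$ for which the $m$ squared differences total at most $m2^{-d}$. ∎
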